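\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Tr}{\mathbf{t}}
\newcommand{\Fa}{\mathbf{f}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Th}{\mathit{Th}}
\newcommand{\Mod}{\mathit{Mod}}
\newcommand{\Cn}{\mathit{Cn}}
\newcommand{\lfp}{\mathit{lfp}}
\newcommand{\gfp}{\mathit{gfp}}
\newcommand{\KK}{\mathit{KK}}
\newcommand{\WF}{\mathit{WF}}
\newcommand{\kn}{\preceq_{kn}}

\newtheorem{theorem}{Theorem}[section]

\title{A short proof of the correspondence between\\
default and autoepistemic semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Denecker, Marek and Truszczy\'nski attached four operators to a
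propositional default theory and four to a modal theory. Their main
theorem says that Konolige's translation identifies the two families, and
with them the semantics of the two logics. We give a short, self-contained
proof, for finite and infinite theories. It includes the identification of
the fixpoints with weak extensions, Reiter's extensions, stationary
extensions and the well-founded semantics. The proof is a change of
variables from sets of interpretations to deductively closed theories,
after which the definition of the stable operator becomes Reiter's
definition of $\Gamma$. No semantic characterization of extensions and no
general theory of the modal operators is needed. The only result quoted is
the Knaster--Tarski theorem.
\end{abstract}

\section{INTRODUCTION}

Reiter's default logic \cite{re80} and Moore's autoepistemic logic
\cite{mo84} both describe an agent who draws conclusions from what it does
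not believe. A default has an evident reading as a modal formula, proposed
by Konolige \cite{ko88}, but this reading does not turn extensions into
expansions. Marek and Truszczy\'nski \cite{mt89} found that expansions
match a more permissive notion, that of a weak extension. Gottlob
\cite{got95} showed that no modular translation matches extensions with
expansions.

Denecker, Marek and Truszczy\'nski \cite{dmt00,dmt03} explained these
facts. They equipped each logic with four operators, acting on sets of
interpretations or on pairs of such sets. Their main theorem
\cite[Theorem~5.1]{dmt00} states that under Konolige's translation the
operators agree in pairs, and hence so do the semantics. Moore's semantics
belongs to one pair and Reiter's to another.

The theorem has two layers. The equality of the operators, once they are
known to be well defined, is an unfolding of definitions. The remaining
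work is to show that the operators exist and that their fixpoints are the
established objects of default logic. In the development set out in
\cite{dmt00}, existence comes from monotonicity results, one for arbitrary
modal theories and one for default theories. Reiter's extensions are
reached by identifying the stable operator with an operator $\Sigma_\Delta$
of Guerreiro and Casanova \cite{gc90} and then invoking their
characterization theorem. Weak extensions, stationary extensions
\cite{pp94} and the well-founded semantics \cite{bs91} are the subjects of
three further assertions.

In this paper we obtain both layers from one argument. Unfolding the
definitions gives a closed formula, which has the shape ``take the theory,
apply a map, take the models''. An operator of this shape has the same
ordered set of fixpoints as the map in the middle. Applied once, this
remark shows that the stable operators have the same shape, with Reiter's
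$\Gamma$ in the middle. Applied again, it gives all the correspondences.
The unfolding itself is no shorter than before. The saving is in the
supporting results, none of which now needs a separate proof.

The ingredients are familiar. Passing between Reiter's operator and sets of
models is the idea of Guerreiro and Casanova \cite{gc90}; see also
Lifschitz \cite{li90}. Describing $\Gamma$ by a monotone one-step operator
is standard \cite{bs91,mt93}. The separate treatment of prerequisites and
justifications is present in Reiter's definition and is the basis of the
logic of Lin and Shoham \cite{ls92}. The closest precedent for our method
is \cite[Theorems~5 and~6]{dmt98}, where the autoepistemic operator on
consistent belief pairs, and its fixpoints, are represented by theories for
the purpose of computation. Bogaerts and Van den Broeck \cite{bv15}
transfer well-founded fixpoints along lattice morphisms. Our remark on
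fixpoints is an instance of the rolling rule of fixpoint calculus
\cite{mpc95}. The contribution is the observation that this rule, used on
both the inner and the outer fixpoints, yields the whole theorem.

\section{PRELIMINARIES}

We use the Knaster--Tarski theorem \cite{ta55} in the following form. A
monotone operator $G$ on a complete lattice has a least fixpoint $\lfp(G)$
and a greatest fixpoint $\gfp(G)$, and $\lfp(G)$ is the least $x$ with
$G(x)\leq x$.

Let $\cL$ be the propositional language over an arbitrary set of atoms, and
let $\cA$ be the set of its 2-valued interpretations. For $Q\subseteq\cA$,
let $\Th(Q)$ be the set of formulas of $\cL$ true in every member of $Q$.
For $X\subseteq\cL$, let $\Mod(X)$ be the set of models of $X$, and let
$\Cn(X)=\Th(\Mod(X))$. The maps $\Th$ and $\Mod$ reverse inclusion, and
$X\subseteq\Th(\Mod(X))$ and $Q\subseteq\Mod(\Th(Q))$. Hence
\[
\Mod(\Cn(X))=\Mod(X),\qquad \Cn(\Th(Q))=\Th(Q).
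\]
A theory $X$ is \emph{closed} if $\Cn(X)=X$. Intersections of closed
theories are closed, so the closed theories form a complete lattice $\cC$
under inclusion.

Subsets of $\cA$, the empty one included, are \emph{possible-world
structures}. They form a lattice $\cW$ in which $Q_1\sqsubseteq Q_2$ means
$Q_2\subseteq Q_1$. Elements of $\cB=\cW^2$ are \emph{belief pairs}, and
$(P,S)$ is \emph{consistent} if $S\subseteq P$. The \emph{knowledge
ordering} makes complete lattices of $\cB$ and $\cC^2$:
\begin{align*}
(P_1,S_1)\kn(P_2,S_2) &\quad\text{if}\quad
  P_1\sqsubseteq P_2\ \text{ and }\ S_2\sqsubseteq S_1,\\
(X_1,Y_1)\kn(X_2,Y_2) &\quad\text{if}\quad
  X_1\subseteq X_2\ \text{ and }\ Y_2\subseteq Y_1.
\end{align*}

With these orderings, $\Mod\colon\cC\to\cW$ and $\Th\colon\cW\to\cC$ are
monotone, and $\Th\circ\Mod$ is the identity on $\cC$. The same holds for
pairs, on which we let both maps act componentwise. The \emph{lift} of an
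operator $G$ on $\cC$ (or $\cC^2$) is the operator
\[
\widehat{G}=\Mod\circ G\circ\Th
\]
on $\cW$ (or $\cB$). Lifting neither creates nor destroys fixpoints,
whether or not $G$ is monotone.

\begin{theorem}\label{lift}
Let $G$ be an operator on $\cC$ or on $\cC^2$. Then $\Mod$ is an order
isomorphism from the fixpoints of $G$ onto the fixpoints of $\widehat{G}$,
with inverse $\Th$. In particular, if $x$ is the least fixpoint of $G$,
then $\Mod(x)$ is the least fixpoint of $\widehat{G}$.
\end{theorem}

\begin{proof}
A fixpoint of $\widehat{G}$ is a value of $\widehat{G}$, so it is $\Mod(x)$
for some $x$ in the domain of $G$. Since $\Th\circ\Mod$ is the identity on
that domain, $\widehat{G}(\Mod(x))=\Mod(G(x))$, and this equals $\Mod(x)$
exactly when $G(x)=x$. Finally, both $\Mod$ and $\Th$ are monotone.
\end{proof}

\section{AUTOEPISTEMIC LOGIC}

This section only recalls definitions from \cite{dmt00}. Modal formulas are
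built from atoms by $\wedge$, $\vee$, $\neg$ and $K$, and
$\varphi\supset\psi$ abbreviates $\neg\varphi\vee\psi$. There are two truth
functions, $\cH_{Q,I}$ and $\cH^2_{(P,S),I}$, where $I\in\cA$. Both
evaluate atoms by $I$ and treat $\wedge$ and $\vee$ classically. The other
clauses are
\begin{align*}
\cH_{Q,I}(\neg\varphi)&=\neg\cH_{Q,I}(\varphi),\\
\cH_{Q,I}(K\varphi)&=\Tr\ \text{ iff }\
   \cH_{Q,J}(\varphi)=\Tr\text{ for all }J\in Q,\\
\cH^2_{(P,S),I}(\neg\varphi)&=\neg\cH^2_{(S,P),I}(\varphi),\\
\cH^2_{(P,S),I}(K\varphi)&=\Tr\ \text{ iff }\
   \cH^2_{(P,S),J}(\varphi)=\Tr\text{ for all }J\in P.
\end{align*}
Thus each negation exchanges the components of the pair. Only the clauses
for $K$ consult the structures, so on $\cL$ both functions agree with $I$.
A set has value $\Tr$ when all its members do.

For a modal theory $T$, put
$\cD^l_T(P,S)=\{I:\cH^2_{(S,P),I}(T)=\Tr\}$. The four operators of $T$ are
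\begin{align*}
D_T(Q)&=\{I:\cH_{Q,I}(T)=\Tr\},\\
\cD_T(P,S)&=(\cD^l_T(P,S),\,\cD^l_T(S,P)),\\
D^{st}_T(S)&=\lfp(\cD^l_T(\cdot,S)),\\
\cD^{st}_T(P,S)&=(D^{st}_T(S),\,D^{st}_T(P)),
\end{align*}
where $\lfp$ refers to $\sqsubseteq$. Their fixpoints are called, in this
order, \emph{expansions}, \emph{partial expansions}, \emph{strong
expansions} and \emph{partial strong expansions}. (The last two are also
called extensions and partial extensions of $T$ in \cite{dmt00}.) The
$\kn$-least fixpoints of $\cD_T$ and $\cD^{st}_T$ are the
\emph{Kripke--Kleene fixpoint} $\KK(T)$ and the \emph{well-founded
fixpoint} $\WF(T)$. We do not assume that any of these least fixpoints
exists. For translations of default theories, the proof will produce them.

\section{DEFAULT LOGIC}\label{dl}

A \emph{default} is an expression
$d=\frac{\alpha\colon\beta_1,\ldots,\beta_k}{\gamma}$ with $k\geq0$ and all
formulas in $\cL$. A \emph{default theory} is a pair $\Delta=(D,W)$, where
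$D$ is a set of defaults and $W\subseteq\cL$. Either set may be infinite,
and $W$ may be inconsistent.

We first recall the operators of \cite{dmt00}. For $\varphi\in\cL$, let
$\cH^{dl}_{(P,S),I}(\varphi)=I(\varphi)$. Let $\cH^{dl}_{(P,S),I}(d)=\Tr$
if $\alpha$ is false in some member of $S$, or some $\beta_i$ is false in
all members of $P$, or $I(\gamma)=\Tr$. Otherwise the value is $\Fa$. Put
$\cE^l_\Delta(P,S)=\{I:\cH^{dl}_{(S,P),I}(D\cup W)=\Tr\}$. The four
operators of $\Delta$ are
\begin{align*}
E_\Delta(Q)&=\cE^l_\Delta(Q,Q),\\
\cE_\Delta(P,S)&=(\cE^l_\Delta(P,S),\,\cE^l_\Delta(S,P)),\\
E^{st}_\Delta(S)&=\lfp(\cE^l_\Delta(\cdot,S)),\\
\cE^{st}_\Delta(P,S)&=(E^{st}_\Delta(S),\,E^{st}_\Delta(P)).
\end{align*}
Fixpoints of $\cE_\Delta$ are \emph{partial weak extensions}, and fixpoints
of $\cE^{st}_\Delta$ are \emph{partial extensions}. The $\kn$-least ones
are written $\KK(\Delta)$ and $\WF(\Delta)$, respectively.

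The older semantics of default logic speak of theories instead of
structures. For $X,Y\in\cC$, define
\[
R(X,Y)=\Cn\Bigl(W\cup\Bigl\{\gamma:
 \tfrac{\alpha\colon\beta_1,\ldots,\beta_k}{\gamma}\in D,\ \alpha\in X,\
 \neg\beta_1,\ldots,\neg\beta_k\notin Y\Bigr\}\Bigr).
\]
This map is monotone in $X$ and antimonotone in $Y$. A \emph{weak
extension} \cite{mt89,mt93} is a theory generated by $W$ and the
consequents of the defaults applicable in that same theory, that is, a
solution of $X=R(X,X)$.

Reiter \cite{re80} defines $\Gamma(Y)$ as the least closed theory $X$ that
includes $W$ and contains the consequent of each default in $D$ with
$\alpha\in X$ and $\neg\beta_1,\ldots,\neg\beta_k\notin Y$. This is the
least $X\in\cC$ with $R(X,Y)\subseteq X$. By the Knaster--Tarski theorem,
\begin{equation}\label{gamma}
\Gamma(Y)=\lfp(R(\cdot,Y)).
\end{equation}
Enlarging $Y$ weakens the condition $R(X,Y)\subseteq X$, so $\Gamma$ is
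antimonotone and $\Gamma^2=\Gamma\circ\Gamma$ is monotone.

The fixpoints of $\Gamma$ are Reiter's \emph{extensions}. The fixpoints of
$\Gamma^2$ are the \emph{stationary extensions} \cite{pp94}. One may also
require $X\subseteq\Gamma(X)$ of a stationary extension $X$, and we treat
both conventions. The \emph{well-founded semantics} of Baral and
Subrahmanian \cite{bs91} is given by the pair
$(\lfp(\Gamma^2),\gfp(\Gamma^2))$: formulas in the first theory are true,
and formulas outside the second are false. All values of $R$ and $\Gamma$
are closed, so we lose no fixpoints by restricting their arguments
to~$\cC$.

\section{FROM DEFAULT LOGIC TO AUTOEPISTEMIC LOGIC}

Konolige's translation sends a default $d$ as above to the formula
\[
m(d)=(K\alpha\wedge\neg K\neg\beta_1\wedge\cdots\wedge\neg K\neg\beta_k)
      \supset\gamma,
\]
and it sends $\Delta=(D,W)$ to $m(\Delta)=W\cup\{m(d):d\in D\}$. The next
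result is Theorem~5.1 of \cite{dmt00}, with the links to the older
semantics written into the statement.

\begin{theorem}\label{main}
Let $\Delta$ be a propositional default theory and let $T=m(\Delta)$. All
eight operators are well defined, the Kripke--Kleene and well-founded
fixpoints exist, and the following hold.
\begin{enumerate}
\item $E_\Delta=D_T$. The map $\Th$ is a bijection from the expansions of
$T$ onto the weak extensions of $\Delta$.
\item $\cE_\Delta=\cD_T$. The partial expansions of $T$ are the partial
weak extensions of $\Delta$, and $\KK(T)=\KK(\Delta)$.
\item $E^{st}_\Delta=D^{st}_T$. The map $\Th$ is a bijection from the
strong expansions of $T$ onto Reiter's extensions of $\Delta$.
\item $\cE^{st}_\Delta=\cD^{st}_T$. The partial strong expansions of $T$
are the partial extensions of $\Delta$. They correspond bijectively to the
fixpoints $X$ of $\Gamma^2$, by $X\mapsto(\Mod(X),\Mod(\Gamma(X)))$, and
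this pair is consistent if and only if $X\subseteq\Gamma(X)$. Moreover,
\[
\WF(T)=\WF(\Delta)=(\Mod(\lfp(\Gamma^2)),\,\Mod(\gfp(\Gamma^2))).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
When $\supset$ is written out in $m(d)$, the formula $K\alpha$ stands under
one negation and each $K\neg\beta_i$ under two. So $\cH^2_{(S,P),I}$
evaluates the former in $P$ and the latter in $S$. It makes $m(d)$ false
exactly when
\[
\alpha\in\Th(P),\qquad \neg\beta_1,\ldots,\neg\beta_k\notin\Th(S),
\qquad I(\gamma)=\Fa.
\]
By definition, this is also the condition for $\cH^{dl}_{(S,P),I}(d)=\Fa$
and, when $P=S=Q$, for $\cH_{Q,I}(m(d))=\Fa$. All three functions evaluate
$W$ by $I$. Since $\Mod\circ\Cn=\Mod$, we obtain $D_T(Q)=\cD^l_T(Q,Q)$ and
\begin{equation}\label{key}
\cD^l_T(P,S)=\cE^l_\Delta(P,S)=\Mod(R(\Th(P),\Th(S))).
\end{equation}

For fixed $S$, formula (\ref{key}) says that $\cD^l_T(\cdot,S)$ and
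$\cE^l_\Delta(\cdot,S)$ are both the lift of $R(\cdot,\Th(S))$. By
(\ref{gamma}) and Theorem~\ref{lift}, their least fixpoint exists and is
$\Mod(\Gamma(\Th(S)))$. Hence, in each row of the following table, both
operators on the left equal the lift of the map on the right:
\[
\begin{array}{ll@{\qquad\qquad}rcl}
E_\Delta, & D_T & X&\mapsto&R(X,X)\\[2pt]
\cE_\Delta, & \cD_T & (X,Y)&\mapsto&(R(X,Y),\,R(Y,X))\\[2pt]
E^{st}_\Delta, & D^{st}_T & X&\mapsto&\Gamma(X)\\[2pt]
\cE^{st}_\Delta, & \cD^{st}_T & (X,Y)&\mapsto&(\Gamma(Y),\,\Gamma(X)).
\end{array}
\]
This proves the four equalities.

By Theorem~\ref{lift}, the other claims can be read off the right column.
The fixpoints of the first and third maps are, by definition, the weak
extensions and the extensions. The second map is $\kn$-monotone, so it has
a least fixpoint. The fixpoints of the fourth are the pairs $(X,\Gamma(X))$
with $\Gamma^2(X)=X$, and $\Mod(\Gamma(X))\subseteq\Mod(X)$ is equivalent
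to $X\subseteq\Gamma(X)$. Finally, $\Gamma$ is an order-reversing
involution on the fixpoints of $\Gamma^2$, so it sends the least to the
greatest. The $\kn$-least of these pairs is therefore
$(\lfp(\Gamma^2),\gfp(\Gamma^2))$.
\end{proof}

The table also displays the difference between Moore's and Reiter's
semantics. Moore equates the two arguments of $R$ at once, whereas Reiter
first minimizes over the first argument. Take the example $W=\emptyset$,
$D=\{\frac{p\colon q}{p}\}$ of \cite{dmt00}. Here $R(X,Y)$ is $\Cn(\{p\})$
if $p\in X$ and $\neg q\notin Y$, and it is $\Cn(\emptyset)$ otherwise.
Both theories solve $X=R(X,X)$, while $\Gamma$ has the constant value
$\Cn(\emptyset)$. Thus $m(\Delta)$ has two expansions, only one of which is
strong.

\section{DISCUSSION}

The proof consists of one evaluation of truth values and two uses of
Theorem~\ref{lift}. Compared with the development in \cite{dmt00}, it
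dispenses with three things.

The first is the general theory of the modal operators. We never need that
$\cD_T$ is monotone, or that it extends $D_T$, for an arbitrary modal
theory. For $T=m(\Delta)$ both facts are visible in the table, so there is
no induction over formulas containing $K$.

The second is the operator $\Sigma_\Delta$, together with its comparison
with $E^{st}_\Delta$ and the theorem of Guerreiro and Casanova. Over
infinitely many atoms, many structures are not of the form $\Mod(X)$. Such
a structure is never a fixpoint of a lift, so the minimization that defines
the stable operator can be done in $\cC$. There it is Reiter's definition.

The third is the separate treatment of the individual semantics. The
identity $D^{st}_T=\widehat{\Gamma}$ holds at every argument, and not only
at fixpoints. It therefore covers stationary extensions and the
well-founded semantics along with extensions, and no two iterations have to
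be compared stage by stage.

This comparison is with the route described in \cite{dmt00}, which states
its results without full proofs, and with the summary in \cite{dmt11}.
Longer treatments are the journal version \cite{dmt03} and the thesis of
Pennings \cite{pe08}. We have not compared our argument with their proofs
line by line, and we claim no priority for any single step. The results of
\cite{dmt00} on arbitrary modal theories and on complexity are not part of
its main theorem and are not reproved here.

Lastly, the argument uses nothing about consequence beyond
$\Cn=\Th\circ\Mod$. Theorem~\ref{main} and its proof therefore remain valid
if $\cA$ is replaced throughout by any set of 2-valued interpretations,
with $\Mod$, $\Cn$, $R$ and $\Gamma$ taken relative to that set. The
resulting consequence operation need not be compact.

\begin{thebibliography}{MPC95}

\bibitem[BS91]{bs91}
C.~Baral and V.~S. Subrahmanian.
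Dualities between alternative semantics for logic programming and
nonmonotonic reasoning.
In \emph{Logic Programming and Non-monotonic Reasoning}. MIT Press, 1991.

\bibitem[BV15]{bv15}
B.~Bogaerts and G.~Van den Broeck.
Knowledge compilation of logic programs using approximation fixpoint
theory. arXiv:1507.06554, 2015.

\bibitem[DMT98]{dmt98}
M.~Denecker, V.~W. Marek and M.~Truszczy\'nski.
Fixpoint 3-valued semantics for autoepistemic logic.
In \emph{Proceedings of AAAI-98}, 1998. arXiv:cs/9901003.

\bibitem[DMT00]{dmt00}
M.~Denecker, V.~W. Marek and M.~Truszczy\'nski.
Uniform semantic treatment of default and autoepistemic logics.
In \emph{Proceedings of KR 2000}. arXiv:cs/0002002.

\bibitem[DMT03]{dmt03}
M.~Denecker, V.~W. Marek and M.~Truszczy\'nski.
Uniform semantic treatment of default and autoepistemic logics.
\emph{Artificial Intelligence}, 143:79--122, 2003.

\bibitem[DMT11]{dmt11}
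M.~Denecker, V.~W. Marek and M.~Truszczy\'nski.
Reiter's default logic is a logic of autoepistemic reasoning and a good
one, too. arXiv:1108.3278, 2011.

\bibitem[Got95]{got95}
G.~Gottlob.
Translating default logic into standard autoepistemic logic.
\emph{Journal of the ACM}, 42:711--740, 1995.

\bibitem[GC90]{gc90}
R.~Guerreiro and M.~Casanova.
An alternative semantics for default logic.
Third International Workshop on Nonmonotonic Reasoning, 1990.

\bibitem[Kon88]{ko88}
K.~Konolige.
On the relation between default and autoepistemic logic.
\emph{Artificial Intelligence}, 35:343--382, 1988.

\bibitem[Lif90]{li90}
V.~Lifschitz.
On open defaults.
In \emph{Computational Logic: Symposium Proceedings}. Springer, 1990.

\bibitem[LS92]{ls92}
F.~Lin and Y.~Shoham.
A logic of knowledge and justified assumptions.
\emph{Artificial Intelligence}, 57:271--289, 1992.

\bibitem[MT89]{mt89}
W.~Marek and M.~Truszczy\'nski.
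Relating autoepistemic and default logics.
In \emph{Proceedings of KR'89}. Morgan Kaufmann, 1989.

\bibitem[MT93]{mt93}
W.~Marek and M.~Truszczy\'nski.
\emph{Nonmonotonic Logic: Context-Dependent Reasoning}. Springer, 1993.

\bibitem[MPC95]{mpc95}
Mathematics of Program Construction Group.
Fixed-point calculus.
\emph{Information Processing Letters}, 53:131--136, 1995.

\bibitem[Moo84]{mo84}
R.~C. Moore.
Possible-world semantics for autoepistemic logic.
In \emph{Proceedings of the Workshop on Non-Monotonic Reasoning}, 1984.

\bibitem[Pen08]{pe08}
M.~Pennings.
\emph{A Konolige bridge between default logic and autoepistemic logic}.
MSc thesis, Universiteit van Amsterdam, 2008.

\bibitem[PP94]{pp94}
H.~Przymusinska and T.~Przymusinski.
Stationary default extensions.
\emph{Fundamenta Informaticae}, 21:67--87, 1994.

\bibitem[Rei80]{re80}
R.~Reiter.
A logic for default reasoning.
\emph{Artificial Intelligence}, 13:81--132, 1980.

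\bibitem[Tar55]{ta55}
A.~Tarski.
A lattice-theoretical fixpoint theorem and its applications.
\emph{Pacific Journal of Mathematics}, 5:285--309, 1955.

\end{thebibliography}

\end{document}
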